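\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bfA}{\mathbf{A}}\newcommand{\bfB}{\mathbf{B}}\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}\newcommand{\bfP}{\mathbf{P}}\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}\newcommand{\bfe}{\mathbf{e}}\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfr}{\mathbf{r}}\newcommand{\bfs}{\mathbf{s}}\newcommand{\bfu}{\mathbf{u}}
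\newcommand{\bfv}{\mathbf{v}}\newcommand{\bfw}{\mathbf{w}}\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}\newcommand{\bfz}{\mathbf{z}}

\title{Active $\ell_p$ Regression by Leaving One Row Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active $\ell_p$ regression, a matrix $\bfA\in\R^{n\times d}$ is known, each entry of $\bfb\in\R^n$ costs one query, and the goal is to minimize $\|\bfA\bfx-\bfb\|_p$ up to a factor $1+\eps$. Musco, Musco, Woodruff, and Yasuda proved query bounds of $\tilde O(d/\eps^2)$ for $0<p<1$, $\tilde O(d/\eps)$ for $1<p<2$, and $\tilde O(d^{p/2}/\eps^p)$ for $p>2$. We give a short, self-contained proof of their theorem. The algorithm samples once by Lewis weights and solves the sampled problem.

For $p>1$, the proof uses no nets, chaining, or $\ell_p$ subspace embeddings. It combines the matrix Chernoff bound with a deterministic inequality for leave-one-out residuals. It also gives better bounds: $O(d\log d+d/\eps)$ for $1<p\le2$ and $O(d^{p/2}/\eps^{p-1})$ for $p>2$.

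For $p<1$, where the loss is not convex, we recover the original bound, including its logarithmic factors, from one elementary chaining argument whose nets come from the perceptron algorithm.
\end{abstract}

\section{Introduction}

When features are cheap and labels are costly, one would like to fit a linear model after looking at only a few labels. The agnostic form of this task is the following.

\begin{problem}\label{prob}
Fix $0<p<\infty$. The input is a matrix $\bfA\in\R^{n\times d}$, an accuracy $0<\eps\le1$, and an oracle for the entries of $\bfb\in\R^n$. Using few oracle calls, output $\tilde\bfx\in\R^d$ with
\[
\|\bfA\tilde\bfx-\bfb\|_p\le(1+\eps)\min_{\bfx\in\R^d}\|\bfA\bfx-\bfb\|_p .
\]
\end{problem}

Since $\bfb$ is arbitrary, most of the optimal cost may sit on a few entries that are never read. An algorithm must therefore find a good solution without being able to estimate its cost.

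\subsection{Prior Work}

\noindent\textbf{The $\ell_2$ and $\ell_1$ Norms.}
For $p=2$, the query complexity is $\Theta(d/\eps)$ \cite{CP19}. For $p=1$, sampling by Lewis weights \cite{Lew78,CP15} gives a nearly optimal $\tilde O(d/\eps^2)$ \cite{CD21,PPP21}.

\medskip\noindent\textbf{General $p$.}
The remaining exponents are covered by the main theorem of Musco, Musco, Woodruff, and Yasuda \cite[Theorem 1.2]{MMWY22}; see Table~\ref{tab}. They also prove lower bounds of $\Omega(d/\eps^2)$ for $p<1$ and $\Omega(d/\eps)$ for $1<p<2$. Their upper bound partitions the entries of $\bfb$ by sensitivity, halves the rows recursively, and adapts the chaining proofs of $\ell_p$ subspace embedding theorems \cite{BLM89,LT91,SZ01}. The rate $1/\eps$ takes a second chaining argument and a bootstrap, and a further round of sampling removes a $\log n$ factor.

The closest later work is by Woodruff and Yasuda \cite{WY23,WY24}. They analyze a single round of sampling for $p\ge1$, and show that the right bound for $p>2$ is $\tilde\Theta(d^{p/2}/\eps^{p-1})$. Their proofs keep the partition and the chaining estimates, as do the extensions to single-index models \cite{LT25,ILTW26}. Dai and Kosov \cite{DK26} recently removed chaining from the subspace embedding theorem for $p<2$ by lifting to spaces of polynomials. That theorem involves no unknown target vector, and its rate is $1/\eps^2$.

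\medskip\noindent\textbf{Leave-One-Out Analysis.}
Bounding test error by leave-one-out error is a classical method in learning theory \cite{BE02}. It gives fast rates for the square loss \cite{FW02,MR22} and for exp-concave losses \cite{KL15}, and a leave-one-out formula appears in the analysis of volume sampling for least squares \cite{DW17}. For the $\ell_p$ loss, El Hanchi and Erdogdu \cite{EE23} obtain fast rates by other means, under moment assumptions on the labels that Problem~\ref{prob} does not provide.

\subsection{Our Contributions}

We prove the following statement, which contains \cite[Theorem 1.2]{MMWY22}.

\begin{theorem}[Active $\ell_p$ Regression]\label{thm:main}
For every $0<p<\infty$, Algorithm~\ref{alg} solves Problem~\ref{prob} with probability at least $99/100$ using $m$ nonadaptive queries, where
\[
m=\begin{cases}
O\big(d\,\eps^{-2}\log^2(2d)\log(2d/\eps)\big) & 0<p\le1,\\[2pt]
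O\big(d\log(2d)+d/\eps\big) & 1<p\le2,\\[2pt]
O\big(d^{p/2}/\eps^{p-1}\big) & 2<p<\infty.
\end{cases}
\]
\end{theorem}

Section~\ref{sec:convex} proves the case $p>1$ and Section~\ref{sec:small} the case $p\le1$. Apart from textbook facts, the only result we import is the matrix Chernoff bound. Section~\ref{sec:boost}, which is not needed for Theorem~\ref{thm:main}, lowers the failure probability to $\delta$ at the price of one factor $O(\log(2/\delta))$. This also recovers the high probability version in \cite[Section 3.5]{MMWY22}, without its $\log^2(1/\delta)$ term.

\begin{table}[h]
\centering
\caption{Query bounds for Problem~\ref{prob}, with $\Lambda=\log^2(2d)\log(2d/\eps)$. We omit constants depending on $p$, and the $\log\log(1/\eps)$ factors of \cite{WY24}.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Range} & \cite[Theorem 1.2]{MMWY22} & \cite[Theorem 1.5]{WY24} & \textbf{Theorem~\ref{thm:main}}\\
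\hline
$0<p<1$ & $d\Lambda/\eps^2$ & -- & $d\Lambda/\eps^2$\\
$1<p<2$ & $d\Lambda/\eps$ & $d\Lambda/\eps$ & $d\log(2d)+d/\eps$\\
$p>2$ & $d^{p/2}\Lambda\log^{p-2}(2d/\eps)/\eps^p$ & $d^{p/2}\Lambda/\eps^{p-1}$ & $d^{p/2}/\eps^{p-1}$\\
\hline
\end{tabular}
\end{table}

\subsection{Technical Approach}

After Lewis's change of density, the sampled rows are independent isotropic unit vectors. By matrix Chernoff, all leverage scores of the \emph{sampled} matrix are then at most $2d/m$. Both parts of the proof start from this property.

\paragraph{Leaving One Row Out for $p>1$.}
The earlier proofs control the sampling error at all candidate solutions at once. We look only at the solution that the algorithm returns. Its expected cost is the expected loss on one of $m+1$ sampled rows when we fit the other $m$. For $p=2$, a classical formula says that leaving out row $i$ multiplies its residual by $1/(1-\bfP_{ii})$, where $\bfP$ is the orthogonal projection onto the column span of the sampled matrix.

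Our main new ingredient, Lemma~\ref{lem:loo}, is a substitute for this formula for every $p>1$. The total leave-one-out loss exceeds the optimal sampled loss by a relative error of
\[
O\Big(\max_i\sum_j|\bfP_{ij}|^q\Big),\qquad q=\min\Big\{2,\frac{p}{p-1}\Big\},
\]
provided that this quantity is small. The proof subtracts two optimality conditions and uses that $\bfP$ fixes the change in the residual vector. The displayed quantity is $O(d/m)$ for $p\le2$ and $O((d^{p/2}/m)^{1/(p-1)})$ for $p>2$, so one calculation gives both rates. Large entries of $\bfb$ need no separate treatment, because the bound is linear in the sampled loss and we can simply take expectations.

\paragraph{Perceptron Nets for $p\le1$.}
Without convexity the minimizer can jump when a row is removed, so here we do prove a uniform bound. Since $|s-t|^p$ is a metric, subtracting the loss of the optimum cancels the large entries of $\bfb$, just as it does for $\ell_1$ in \cite{CD21,PPP21}. No partition by sensitivity is needed. We then repeatedly cut the $\ell_p$ ball into cells of half the $\ell_\infty$ diameter, following the iterated covering idea of Jambulapati, Lee, Liu, and Sidford \cite{JLLS23}. Where they use the dual Sudakov inequality, we use the perceptron argument \cite{Nov62}, a route to covering numbers that appears in \cite{Zha02}. This half of the proof is a short assembly of known ideas.

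\subsection{Conclusions and Future Directions}

For $1<p<2$, Theorem~\ref{thm:main} meets the lower bound of \cite{MMWY22} up to a constant once $\eps\le1/\log(2d)$. It would be interesting to remove the $d\log d$ term by dependent sampling, as \cite{CP19} do for $p=2$, and to find a stability proof for $p<1$. Like the theorem it reproves, Theorem~\ref{thm:main} concerns queries and not running time. We solve the sampled problem exactly, whereas the uniform bounds of \cite{MMWY22,WY24} also cover its approximate minimizers.

\section{Preliminaries}\label{sec:prelim}

All constants may depend on $p$ and on nothing else, and logarithms are natural. We prove guarantees for the cost $\|\bfA\bfx-\bfb\|_p^p$, which suffices after scaling $\eps$ by a constant. We may assume that $\bfA$ has rank $d$, by passing to a basis of its column span. We may also assume that its rows $\bfa_i$ are nonzero, since zero rows add the same amount to every cost.

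\subsection{Lewis Weight Sampling}

We include the usual variational proof of Lewis's lemma.

\begin{lemma}[Lewis Basis \cite{Lew78,SZ01}]\label{lem:lewis}
There is an invertible $\bfB\in\R^{d\times d}$ such that the vectors $\bfu_i=\bfB\bfa_i$ satisfy $\sum_i\|\bfu_i\|_2^{p-2}\bfu_i\bfu_i^\top=\bfI$. In particular, taking traces, $\sum_i\|\bfu_i\|_2^p=d$.
\end{lemma}
\begin{proof}
The function $F(\bfB)=\sum_i\|\bfB\bfa_i\|_2^p$ is continuous, homogeneous of degree $p$, and positive for $\bfB\ne0$. So it has a minimizer $\bfB$ subject to $\det\bfB=1$. For every traceless $\bfH$, differentiating $F(e^{t\bfH}\bfB)$ at $t=0$ gives $\sum_i\|\bfu_i\|_2^{p-2}\bfu_i^\top\bfH\bfu_i=0$. Hence $\sum_i\|\bfu_i\|_2^{p-2}\bfu_i\bfu_i^\top$ is a positive multiple of $\bfI$. Now rescale $\bfB$.
\end{proof}

The numbers $\|\bfu_i\|_2^p$ are the \emph{Lewis weights} of $\bfA$. Let $\mathcal D$ be the distribution of the pair
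\[
(\bfv,\beta)=(\bfu_i,\bfb_i)/\|\bfu_i\|_2,\qquad\text{where $i$ is drawn with probability }\|\bfu_i\|_2^p/d .
\]
One draw costs one query, at an index that does not depend on $\bfb$. By construction,
\begin{equation}\label{eq:iso}
\|\bfv\|_2=1,\qquad \E\bfv\bfv^\top=\frac1d\bfI,\qquad
L(\bfx):=\E|\ip{\bfv}{\bfx}-\beta|^p=\frac1d\|\bfA\bfB^\top\bfx-\bfb\|_p^p .
\end{equation}
Let $\bfx^*$ minimize $L$ and write $L^*=L(\bfx^*)$. Our goal is to show that $L(\hat\bfx)\le(1+\eps)L^*$ for the vector $\hat\bfx$ in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Sample and solve}\label{alg}
\textbf{input:} Matrix $\bfA$, oracle for $\bfb$, sample size $m$.\\
\textbf{output:} A solution $\tilde\bfx$ to Problem~\ref{prob}.
\begin{algorithmic}[1]
\State Draw $(\bfv_1,\beta_1),\dots,(\bfv_m,\beta_m)$ independently from $\mathcal D$.
\State Let $\hat\bfx$ minimize $\hat L(\bfx):=\frac1m\sum_{j=1}^m|\ip{\bfv_j}{\bfx}-\beta_j|^p$, breaking ties by any fixed rule.
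\State \Return $\tilde\bfx=\bfB^\top\hat\bfx$.
\end{algorithmic}
\end{algorithm}

\subsection{Leverage Scores of the Sample}

\begin{definition}[Flat Subspace]
A subspace $V\subseteq\R^N$ is \emph{$\lambda$-flat} if $\|\bfy\|_\infty^2\le\lambda\|\bfy\|_2^2$ for all $\bfy\in V$.
\end{definition}

If $\bfP$ is the orthogonal projection onto a $\lambda$-flat subspace, then taking $\bfy=\bfP\bfe_i$ bounds its leverage scores:
\begin{equation}\label{eq:lev}
\sum_j\bfP_{ij}^2=\|\bfP\bfe_i\|_2^2=\bfP_{ii}\le\lambda .
\end{equation}

\begin{fact}[Matrix Chernoff {\cite[Theorem 1.1]{Tro12}}]
Let $\mathbf S$ be a sum of independent positive semidefinite $d\times d$ matrices, each of operator norm at most $1$, with $\E\mathbf S=\mu\bfI$. Then $\mathbf S\succeq\frac\mu2\bfI$ with probability at least $1-de^{-\mu/8}$.
\end{fact}

Let $\G$ be the event that $\sum_{j=1}^m\bfv_j\bfv_j^\top\succeq\frac m{2d}\bfI$. By \eqref{eq:iso},
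\begin{equation}\label{eq:G}
\Pr[\G^c]\le de^{-m/(8d)} .
\end{equation}
On $\G$, every unit vector $\bfv$ satisfies $\ip{\bfv}{\bfx}^2\le\|\bfx\|_2^2\le\frac{2d}m\sum_j\ip{\bfv_j}{\bfx}^2$. Thus \emph{on $\G$, the matrix with rows $\bfv_1,\dots,\bfv_m$ has a $(2d/m)$-flat column span, and this remains true if we append another unit row.}

\section{Upper Bound for \texorpdfstring{$p>1$}{p>1}}\label{sec:convex}

In this section $p>1$ and $q=\min\{2,p/(p-1)\}$. The theorem follows from one deterministic lemma.

\begin{lemma}[Leave-One-Out Inequality]\label{lem:loo}
Let $V\subseteq\R^N$ be a subspace with orthogonal projection $\bfP$, let $\bfz\in\R^N$, and set $\eta=\max_i\sum_j|\bfP_{ij}|^q$. Among the vectors $\bfw\in V-\bfz$, let $\bfr$ minimize $\sum_j|\bfw_j|^p$, and let $\bfr^{(i)}$ minimize $\sum_{j\ne i}|\bfw_j|^p$. Then the leave-one-out residuals $\bfs_i:=\bfr^{(i)}_i$ satisfy
\[
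\|\bfs\|_p^p-\|\bfr\|_p^p\le C\eta\,\big(\|\bfs\|_p^p+\|\bfr\|_p^p\big),
\]
where $C$ depends only on $p$.
\end{lemma}

We first derive the theorem, and prove the lemma in Section~\ref{sec:loo}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main} for $p>1$}]
Let $\gamma=\eps/300$, and take $m$ large enough that
\begin{equation}\label{eq:m}
de^{-m/(8d)}\le\gamma\qquad\text{and}\qquad 2d^{q/2}m^{1-q}\le\gamma/(3C).
\end{equation}
The first condition needs $m=O(d\log(2d)+d/\eps)$. The second needs $m=O(d/\eps)$ for $p\le2$, and $m=O(d^{p/2}/\eps^{p-1})$ for $p>2$. For $p>2$ the latter bound dominates the first, so $m$ is as claimed.

For the analysis, draw $N=m+1$ samples and write $\ell_j(\bfx)=|\ip{\bfv_j}{\bfx}-\beta_j|^p$. Let $\hat\bfx^{(i)}$ and $\G_i$ denote $\hat\bfx$ and $\G$ for the $m$ samples other than the $i$th. We claim that for every outcome,
\begin{equation}\label{eq:pointwise}
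\sum_{i=1}^N\mathbf 1_{\G_i}\,\ell_i(\hat\bfx^{(i)})\le(1+\gamma)\sum_{i=1}^N\ell_i(\bfx^*).
\end{equation}
This is trivial if no $\G_i$ holds. Otherwise the subspace $V=\{(\ip{\bfv_j}{\bfx})_{j\le N}:\bfx\in\R^d\}$ is $(2d/m)$-flat, so H\"older's inequality, \eqref{eq:lev} and \eqref{eq:m} give
\[
\eta\le N^{1-q/2}(2d/m)^{q/2}\le2d^{q/2}m^{1-q}\le\gamma/(3C).
\]
Lemma~\ref{lem:loo} with $\bfz=(\beta_j)_{j\le N}$ now gives $\|\bfs\|_p^p\le\frac{1+\gamma/3}{1-\gamma/3}\|\bfr\|_p^p\le(1+\gamma)\|\bfr\|_p^p$. Since $|\bfs_i|^p=\ell_i(\hat\bfx^{(i)})$ and $\|\bfr\|_p^p\le\sum_i\ell_i(\bfx^*)$, this proves \eqref{eq:pointwise}.

The $i$th sample is independent of $(\hat\bfx^{(i)},\G_i)$, so each term on the left of \eqref{eq:pointwise} has expectation $\E[\mathbf 1_\G L(\hat\bfx)]$. Hence $\E[\mathbf 1_\G L(\hat\bfx)]\le(1+\gamma)L^*$. As $\Pr[\G^c]\le\gamma$ by \eqref{eq:G},
\[
\E\big[\mathbf 1_\G\,(L(\hat\bfx)-L^*)\big]\le2\gamma L^* .
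\]
The variable inside is nonnegative. By Markov's inequality, $L(\hat\bfx)>(1+\eps)L^*$ has probability at most $\gamma+2\gamma/\eps\le1/100$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loo}}\label{sec:loo}

Let $\psi(t)=\sign(t)|t|^{p-1}$, so that $p\psi(t)$ is the derivative of $|t|^p$. We need a scalar inequality of Young type.

\begin{claim}\label{clm:young}
There is a constant $C_0$ such that for all $r,s,y\in\R$ and $\kappa\in[-1,1]$,
\[
\kappa\,\psi(s)\,y\le\tfrac12\big(\psi(r+y)-\psi(r)\big)y+C_0|\kappa|^q\big(|s|^p+|r|^p\big).
\]
\end{claim}
\begin{proof}
Since $\psi$ is increasing, the first term on the right equals $\frac12|\psi(r+y)-\psi(r)|\,|y|$. This settles the case $s=0$. Otherwise, by homogeneity, assume that $\max\{|r|,|s|\}=1$, so the left side is at most $|\kappa||y|$. If $|\psi(r+y)-\psi(r)|\ge2|\kappa|$, the first term suffices. If not, then $\psi(r)$ and $\psi(r+y)$ lie in $[-3,3]$ and differ by at most $2|\kappa|$. On this interval, $\psi^{-1}(t)=\sign(t)|t|^{1/(p-1)}$ is H\"older continuous with exponent $\min\{1,\frac1{p-1}\}=q-1$. So $|y|\le C_0|\kappa|^{q-1}$, and the second term suffices.
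\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Fix $i$ and let $\bfy=\bfr^{(i)}-\bfr\in V$. Optimality of $\bfr$ and of $\bfr^{(i)}$ in the direction $\bfy$ gives $\sum_j\psi(\bfr_j)\bfy_j=0$ and $\sum_{j\ne i}\psi(\bfr_j+\bfy_j)\bfy_j=0$. Since $\bfr_i+\bfy_i=\bfs_i$, it follows that
\[
\Delta_i:=\psi(\bfs_i)\bfy_i=\sum_j\big(\psi(\bfr_j+\bfy_j)-\psi(\bfr_j)\big)\bfy_j .
\]
On the other hand, $\bfy=\bfP\bfy$ and $|\bfP_{ij}|\le1$. Applying Claim~\ref{clm:young} to each term,
\[
\Delta_i=\sum_j\bfP_{ij}\,\psi(\bfs_i)\,\bfy_j\le\tfrac12\Delta_i+C_0\sum_j|\bfP_{ij}|^q\big(|\bfs_i|^p+|\bfr_j|^p\big).
\]
By convexity of $|t|^p$, we conclude that
\[
|\bfs_i|^p-|\bfr_i|^p\le p\Delta_i\le2pC_0\sum_j|\bfP_{ij}|^q\big(|\bfs_i|^p+|\bfr_j|^p\big).
\]
Sum over $i$. The matrix $(|\bfP_{ij}|^q)$ is symmetric, so its row and column sums are all at most $\eta$. The lemma follows with $C=2pC_0$.
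\end{proof}

\section{Upper Bound for \texorpdfstring{$0<p\le1$}{0<p<=1}}\label{sec:small}

In this section $0<p\le1$, so that $|s+t|^p\le|s|^p+|t|^p$. Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. We use three textbook facts (see, e.g., \cite{LT91,Ver18}).

\begin{fact}\label{fact:std}
\leavevmode
\begin{enumerate}
\item[(a)] For i.i.d.\ $\xi_1,\dots,\xi_m$ with finite support and a bounded family of functions $f$,
$\E\sup_f|\frac1m\sum_jf(\xi_j)-\E f(\xi_1)|\le\frac2m\E\sup_f|\sum_j\sigma_jf(\xi_j)|$.
\item[(b)] For a finite set $S\subseteq\R^m$, $\E\max_{\bfz\in S}|\sum_j\sigma_j\bfz_j|\le\sqrt{2\log(2|S|)}\max_{\bfz\in S}\|\bfz\|_2$.
\item[(c)] In a normed space of dimension at most $d$, a ball of radius $t$ can be covered by $9^d$ balls of radius $t/4$.
\end{enumerate}
\end{fact}

The following lemma takes the place of Lemma~\ref{lem:loo}. Its proof is in Section~\ref{sec:rad}.

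\begin{lemma}[Random Signs on a Flat Subspace]\label{lem:rad}
Let $V\subseteq\R^m$ be $\lambda$-flat, of dimension at most $d$. Let $\phi_1,\dots,\phi_m:\R\to\R$ satisfy $\phi_j(0)=0$ and $|\phi_j(s)-\phi_j(t)|\le|s-t|^p$. Then for every $\rho>0$,
\[
\E\sup_{\bfy\in V,\ \|\bfy\|_p^p\le\rho}\Big|\sum_j\sigma_j\phi_j(\bfy_j)\Big|\le O\big(\sqrt{\lambda\log(2m)}\,\log(2d)\big)\cdot\rho .
\]
\end{lemma}

Let $M(\bfx)=\E|\ip{\bfv}{\bfx}|^p$, and let $\hat M(\bfx)$ be the corresponding sample average. By \eqref{eq:iso}, we have $\|\bfx\|_2^2/d=\E\ip{\bfv}{\bfx}^2\le\|\bfx\|_2^{2-p}M(\bfx)$, and therefore
\begin{equation}\label{eq:sens}
|\ip{\bfv}{\bfx}|^p\le\|\bfx\|_2^p\le d\,M(\bfx).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main} for $p\le1$}]
The argument applies to every minimizer $\hat\bfx$, so we may translate and assume $\bfx^*=0$. Let $\gamma=\eps/(2400\cdot1200)$. A sample size $m=O(d\eps^{-2}\log^2(2d)\log(2d/\eps))$ ensures both that $d\Pr[\G^c]\le\gamma$ and that the bound of Lemma~\ref{lem:rad} with $\lambda=2d/m$ is at most $\gamma\rho$. If $L^*=0$, then $\hat\bfx=0$ on $\G$ and we are done. Otherwise, let $R=1200L^*$ and
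\[
Z=\sup_{M(\bfx)\le R}\big|\big(\hat L(\bfx)-\hat L(0)\big)-\big(L(\bfx)-L(0)\big)\big|,\qquad
Z_0=\sup_{M(\bfx)\le R}\big|\hat M(\bfx)-M(\bfx)\big| .
\]

We bound both by a self-bounding step in the style of \cite{Rud99}. Fact~\ref{fact:std}(a) leads to the sums $\sum_j\sigma_j\phi_j(\bfy_j)$ with $\bfy_j=\ip{\bfv_j}{\bfx}$, where $\phi_j(t)=|t-\beta_j|^p-|\beta_j|^p$ for $Z$ and $\phi_j(t)=|t|^p$ for $Z_0$. Condition on the sample. If $\G$ holds, Lemma~\ref{lem:rad} applies with $\rho=m(R+Z_0)$, because $\|\bfy\|_p^p=m\hat M(\bfx)$. If $\G$ fails, each sum is at most $mdR$ in absolute value by \eqref{eq:sens}. Thus
\[
\max\{\E Z,\E Z_0\}\le2\gamma(R+\E Z_0)+2dR\Pr[\G^c]\le4\gamma R+\tfrac12\E Z_0 ,
\]
so both expectations are at most $8\gamma R=\eps L^*/300$.

By Markov's inequality, with probability at least $99/100$ we have $Z\le\eps L^*$, $Z_0\le\eps L^*\le R/2$, and $\hat L(0)\le300L^*$. The bound on $Z_0$ gives $M\le2\hat M$ everywhere, by homogeneity. Hence
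\[
M(\hat\bfx)\le2\hat M(\hat\bfx)\le2\big(\hat L(\hat\bfx)+\hat L(0)\big)\le4\hat L(0)\le R .
\]
The definition of $Z$ now gives $L(\hat\bfx)-L^*\le\hat L(\hat\bfx)-\hat L(0)+Z\le\eps L^*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rad}}\label{sec:rad}

Replacing $\phi_j(t)$ by $\phi_j(\rho^{1/p}t)/\rho$, we may assume $\rho=1$. Let $K=\{\bfy\in V:\|\bfy\|_p^p\le1\}$, and note that any difference $\bfh$ of two points of $K$ has $\|\bfh\|_p^p\le2$. All diameters below are in the $\ell_\infty$ norm.

\begin{claim}[Halving a Cell]\label{clm:halve}
A set $T\subseteq K$ of diameter at most $t$ can be partitioned into at most $\min\{(2m+1)^{32\lambda/t^p},\,9^d\}$ sets of diameter at most $t/2$.
\end{claim}
\begin{proof}
The second bound is Fact~\ref{fact:std}(c). For the first, let $\bfP$ be the orthogonal projection onto $V$ and fix $\bfz\in T$. Given $\bfy\in T$, start from $\bfh=\bfy-\bfz$, which has $\|\bfh\|_2^2\le2t^{2-p}$. While some coordinate has $|\bfh_i|>t/4$, take the first such $i$ and update
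\[
\bfh\gets\bfh-\sign(\bfh_i)\,\frac t{4\lambda}\,\bfP\bfe_i .
\]
The vector $\bfh$ stays in $V$, so $\ip{\bfh}{\bfP\bfe_i}=\bfh_i$. By \eqref{eq:lev}, each update lowers $\|\bfh\|_2^2$ by at least $\frac{t^2}{8\lambda}-\frac{t^2}{16\lambda}=\frac{t^2}{16\lambda}$. So there are at most $32\lambda/t^p$ updates, each of one of $2m$ kinds. Group the points of $T$ by their sequence of updates. Two points in one group differ by the difference of their final vectors $\bfh$, and hence by at most $t/2$ in each coordinate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rad}]
A difference $\bfh$ of two points of $K$ has $\|\bfh\|_\infty^2\le\lambda\|\bfh\|_2^2\le2\lambda\|\bfh\|_\infty^{2-p}$. So $K$ has diameter at most $t_0$, where $t_k:=2^{-k}(2\lambda)^{1/p}$. Start with $K$ as the only cell of level $0$, and apply Claim~\ref{clm:halve} repeatedly. The cells of level $k$ have diameter at most $t_k$, and level $k+1$ has at most $\exp(H_0+\dots+H_k)$ cells, where
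\[
H_l=\min\{16\cdot2^{lp}\log(2m+1),\ d\log9\}.
\]
Choose a point in each cell, taking $0$ for $K$ itself, and let $\pi_k(\bfy)$ be the point chosen in the level $k$ cell containing $\bfy$. Write $X(\bfy)=\sum_j\sigma_j\phi_j(\bfy_j)$. Since $X$ is continuous and $X(0)=0$,
\[
X(\bfy)=\sum_{k\ge0}\big[X(\pi_{k+1}(\bfy))-X(\pi_k(\bfy))\big].
\]
The $k$th term depends on $\bfy$ only through its level $k+1$ cell. With $\bfh=\pi_{k+1}(\bfy)-\pi_k(\bfy)$, the squared coefficients of the signs in this term sum to at most $\sum_j|\bfh_j|^{2p}\le2t_k^p=4\lambda2^{-kp}$. By Fact~\ref{fact:std}(b),
\[
\E\sup_{\bfy\in K}|X(\bfy)|\le O(\sqrt\lambda)\sum_{k\ge0}2^{-kp/2}\sum_{l\le k}\sqrt{H_l}=O(\sqrt\lambda)\sum_{l\ge0}\sqrt{2^{-lp}H_l}.
\]
The $O(\log(2d))$ terms with $2^{lp}\le d$ are each $O(\sqrt{\log(2m)})$. The remaining terms are at most $\sqrt{2^{-lp}d\log9}$, and sum to $O(1)$.
\end{proof}

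This completes the proof of Theorem~\ref{thm:main}.

\section{Boosting the Success Probability}\label{sec:boost}

\begin{theorem}[High Probability Version]\label{thm:boost}
Let $m$ be as in Theorem~\ref{thm:main} and let $0<\delta<1$. Then Problem~\ref{prob} can be solved with probability at least $1-\delta$ using $O(m\log(2/\delta))$ nonadaptive queries.
\end{theorem}

We run a tournament among independent solutions, in the spirit of \cite{LM20}. Write $Q(\bfx)=L(\bfx)-L^*$, and call $\bfx$ \emph{good} if $Q(\bfx)\le\eps L^*$. A fresh sample of size $m$ \emph{votes} between two points as follows. For $p\le1$, it picks the point with smaller $\hat L$. For $p>1$, it minimizes $\hat L$ on the line through the two points, and picks the point nearer to the minimizer. Ties, including the case of equal points, are broken arbitrarily.

\begin{lemma}\label{lem:vote}
There is a constant $C_1$ such that if $\bfx'$ is good and $Q(\bfx)>C_1\eps L^*$, then $\bfx$ wins the vote against $\bfx'$ with probability at most $1/100$.
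\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:boost}}]
Compute $k\ge2$ independent copies of $\hat\bfx$, and draw $k$ further samples of size $m$. Decide a match between each pair of candidates by the majority vote of these $k$ samples, and select a candidate with the most wins. By Hoeffding's inequality and a union bound, with probability $1-k^2e^{-\Omega(k)}$, fewer than $k/4$ candidates fail to be good, and no candidate with $Q>C_1\eps L^*$ beats a good one. The selected candidate has at least $(k-1)/2\ge k/4$ wins. So it beats a good candidate, and hence has $Q\le C_1\eps L^*$. Take $k=O(\log(2/\delta))$ and rescale $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Suppose that $p\le1$, and take $C_1=2$. The variable $D=|\ip{\bfv}{\bfx}-\beta|^p-|\ip{\bfv}{\bfx'}-\beta|^p$ has mean $L(\bfx)-L(\bfx')\ge\eps L(\bfx)/3>0$. Also $|D|\le|\ip{\bfv}{\bfx-\bfx'}|^p$, so \eqref{eq:sens} gives
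\[
\E D^2\le d\,M(\bfx-\bfx')^2\le d\,(L(\bfx)+L(\bfx'))^2\le4d\,L(\bfx)^2 .
\]
By Chebyshev's inequality, $\bfx$ wins with probability at most $36d/(m\eps^2)\le1/100$.

Suppose that $p>1$. The proof in Section~\ref{sec:convex} applies unchanged when $\hat\bfx$ and $\bfx^*$ are minimizers over a fixed line: the residual vectors then form a translate of a subspace of $V$, and subspaces of a flat subspace are flat. So with probability at least $99/100$, the minimizer $\bfw$ of $\hat L$ on the line through $\bfx$ and $\bfx'$ has $L(\bfw)\le(1+\eps)L(\bfx')$, and thus $Q(\bfw)\le3\eps L^*$. Assume that this holds and that $\bfx$ wins. Then the midpoint $\bfz=(\bfx+\bfx')/2$ lies between $\bfw$ and $\bfx'$, so $Q(\bfz)\le3\eps L^*$ by convexity.

To pass from $\bfz$ to $\bfx$, let $J(\bfx,\bfx')=Q(\bfx)+Q(\bfx')-2Q(\frac{\bfx+\bfx'}2)$. For real $s\ne t$,
\[
|s|^p+|t|^p-2\big|\tfrac{s+t}2\big|^p=\Theta\big((|s|+|t|)^{p-2}(s-t)^2\big).
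\]
Indeed, by homogeneity we may take $|s|+|t|=1$. There the ratio of the two expressions is continuous and positive for $s\ne t$, and by Taylor's theorem it has a finite positive limit at $s=t=\pm\frac12$. Replacing $s$ by $(s+t)/2$ halves $s-t$ and changes $|s|+|t|$ by a factor of at most $2$. Applying this to the residuals of $\bfx$ and $\bfx'$ and taking expectations gives $J(\bfx,\bfx')=O(J(\bfz,\bfx'))$. Since $J(\bfz,\bfx')\le Q(\bfz)+Q(\bfx')\le4\eps L^*$, we get
\[
Q(\bfx)\le J(\bfx,\bfx')+2Q(\bfz)=O(\eps L^*),
\]
which contradicts the hypothesis when $C_1$ is large enough.
\end{proof}

\end{document}
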